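# Leading an Ad Hoc Teammate with Nineteen or More Actions: Tight Length Bounds for Every Fixed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows a common-payoff matrix game can steer a teammate, who best responds to the agent's last $n$ actions, toward the best joint action. Stone, Kaminka, Kraus, Rosenschein and Agmon asked how long a cheapest steering sequence can be, in the worst case over starting histories and over games with $x$ actions for the agent and $y$ for the teammate. They proved that the answer is $\min(x,y)$ when $n=1$. For $n\ge2$ they gave the upper bound $\min(x,y)\,x^{n-1}$, but conjectured that $(y-1)n+1$ steps suffice.

We show that for every $n\ge2$ and $y\ge19$, their upper bound is tight up to a factor depending only on $n$. In the same range we prove the lower bound $(x/2000)^{n-1}$, so the base of the exponential growth in $n$ is $\Theta(x)$. When the starting history is part of the input, we also show that deciding the optimal cost is PSPACE-complete, even for matrices of fixed dimensions.

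**Keywords:** ad hoc teamwork, repeated games, bounded memory, best response, computational complexity

## 1. Introduction

Suppose that a new warehouse robot must work beside an old one that cannot be reprogrammed. The old robot remembers its partner's last few moves and does whatever would have worked best against them. The new robot knows a better way to divide the work, but can bring it about only through its own choice of moves. How far ahead might it have to plan?

Stone et al. [1], extending [2], model this question as a repeated game with an $x\times y$ common payoff matrix. *Agent A* selects rows. *Agent B* selects the column that is a best response to *A*'s last $n$ actions, where $n$ is called *mem* in [1]. An action sequence is optimal if it minimizes the team's total shortfall from the highest payoff. Its length is the time until the shortfall ends for good.

For $n=1$, Theorems 2.1 and 2.2 of [1] show that the worst-case length is exactly $\min(x,y)$. For $n\ge2$, that article places it between

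$$(\min(x,y)-1)\,n+1\qquad\text{and}\qquad\min(x,y)\,x^{n-1},$$

and its Conjecture 2.1 proposes the upper bound $(y-1)n+1$. It also proves that finding an optimal sequence is NP-hard.

This article establishes three results.

1. *Fixed memory.* For each fixed $n\ge2$, the worst-case length is $\Theta(\min(x,y)\,x^{n-1})$, uniformly over $x\ge2$ and $y\ge19$. In particular, the conjecture fails for every $n\ge2$, and no function of $y$ and $n$ alone can replace it.

2. *Growing memory.* For $y\ge19$, the worst-case length lies between $(x/2000)^{n-1}$ and $x^n$.

3. *Complexity.* When the starting history, and hence $n$, is part of the input, deciding the optimal cost is PSPACE-complete. This holds with 19 columns and a fixed number of rows.

Section 2 presents the model and the analysis. Section 3 discusses earlier work, and Section 4 concludes. The complexity proof appears in Appendix A.

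### 1.1. Problem Scope and Motivation

We study the simultaneous-action problem of [1], with one teammate whose behavior is known. As in that article, the worst case ranges over all starting histories. Our lower bounds use specially chosen histories. They hold for matrices with a unique best entry, and for every way of breaking ties.

The upper bound of [1] counts the states of the interaction, and there are good reasons to expect it to be far too large. *Agent B* ignores the order of the actions it remembers. It shares *Agent A*'s payoffs, so its responses cannot be designed independently of *A*'s incentives. Moreover, *A* can always reach the highest payoff by repeating one action $n$ times. Nevertheless, for fixed $n$ and $y\ge19$, the cheapest route can pass through a constant fraction of all states.

## 2. Leading a Teammate with Longer Memory

### 2.1. Formalism

Let $M$ be the payoff matrix and $m^*$ its largest entry. We work with the *losses* $c(a,b)=m^*-M[a,b]\ge0$.

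We call *Agent A*'s actions *letters*. A *window* is a word of $n$ letters, written oldest first. For a function $f$ on letters, $f(w)$ denotes its sum over the $n$ positions of the window $w$. *Agent B* answers $w$ with a column $BR(w)$ that minimizes $c(w,b)$, breaking ties by any fixed rule.

A *start* consists of a window $w_0$ and a joint action $(a_0,b_0)$, where $a_0$ is the newest letter of $w_0$. At each time $t\ge1$, *B* plays $b_t=BR(w_{t-1})$ and *A* plays a letter $a_t$. The window $w_t$ is obtained by deleting the oldest letter of $w_{t-1}$, which we denote by $o_t$, and appending $a_t$.

The *cost* of the resulting sequence is $\sum_{t\ge0}c(a_t,b_t)$. Its *length* is the least $L$ such that the loss is zero at all times $t\ge L$. A sequence is *optimal* if it has minimum cost for its start. The minimum exists: repeating a row that contains $m^*$ has finite cost, and only finitely many costs lie below any given bound.

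Let $\overline L(M)$ be the maximum, over all starts, of the length of a shortest optimal sequence. Let $\Lambda(x,y,n)$ be the maximum of $\overline L(M)$ over all $x\times y$ matrices.

### 2.2. The Length of Optimal Sequences

**Theorem 2.1.** *For all $n\ge2$, $x\ge2$ and $y\ge19$,*

$$\max\left\{\frac{\min(x,y)\,x^{n-1}}{(2000\,n)^n},\ \left(\frac{x}{2000}\right)^{n-1}\right\}\ \le\ \Lambda(x,y,n)\ \le\ \min(x,y)\,x^{n-1}.$$

The upper bound is stated in [1]. We include its proof for completeness.

*Proof of the upper bound.* Take a shortest optimal sequence, of length $L$. For $0\le t<L$, consider the pair consisting of $BR(w_t)$ and the newest $n-1$ letters of $w_t$. Suppose that this pair is the same at times $t<t'<L$. Deleting steps $t+1,\dots,t'$ leaves all later joint actions unchanged, so it gives a shorter sequence of no greater cost. This is impossible, and so the $L$ pairs are distinct. There are at most $\min(x^n,\,yx^{n-1})$ such pairs. ∎

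The lower bound takes three steps. Section 2.2.1 uses *B* to enforce linear equations on the letter counts of the window. Section 2.2.2 shows that six systems of such equations can force *A* to execute a program. Section 2.2.3 supplies a program that runs for a long time.

#### 2.2.1. Enforcing Equations on the Window

A *window machine* consists of the following data.

- A finite alphabet $\Sigma$. Each letter has a *color*, and some letters are *final*.
- A set of $r$ *modes*. A mode $\pi$ has a color $\gamma_\pi$, a function $\mathrm{key}_\pi:\Sigma\to\mathbb Z_k$, and a finite system $E_\pi$ of integer linear equations in the letter counts of a window.
- A function $\rho:\Sigma\to\mathbb Z$ and distinct integers $\rho_\pi$, such that $E_\pi$ implies $\rho(w)=\rho_\pi$.
- An initial window $w_0\in\Sigma^n$ with no final letter.

We require at least two colors. Every color must belong to some mode and must occur in $w_0$. If $k>1$, every color must occur exactly once in $w_0$.

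Consider a step from $w$ that deletes $o$ and appends $a\in\Sigma$. It is *legal* if, for some mode $\pi$:

- $w$ satisfies $E_\pi$;
- $o$ and $a$ both have color $\gamma_\pi$; and
- $\mathrm{key}_\pi(o)=\mathrm{key}_\pi(a)$.

An *accepting run* is a sequence of legal steps from $w_0$ that ends upon first reaching a window with two final letters.

**Lemma 2.2.** *Given a window machine, let $x\ge|\Sigma|+1$ and $y\ge r(k+2)+1$. There are an $x\times y$ matrix with a unique best entry, and a start, with these properties.*

*(i) If the machine has an accepting run, the optimal cost is at most $2^{-n}/(4n)$.*

*(ii) Every sequence of cost less than $1/(2n)$ begins with an accepting run, and its length exceeds the number of steps in that run.*

*Proof.* We first replace each system $E_\pi$ by one equation. All windows have $n$ letters, so after multiplication by $n$ each equation has the form $f_i(w)=0$ for some $f_i:\Sigma\to\mathbb Z$. Put $Q=1+n\max_{i,a}|f_i(a)|$ and $h_\pi=\sum_iQ^if_i$. Since $|f_i(w)|<Q$, the integer $h_\pi(w)$ is zero exactly when $w$ satisfies $E_\pi$.

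**The matrix.** There are three kinds of columns: a *working* column $(\pi,\delta)$ for each mode $\pi$ and each $\delta\in\mathbb Z_k$, two *alarm* columns $(\pi,\pm)$ for each mode, and one *exit* column. For $a\in\Sigma$, the loss has the form

$$c(a,b)=\omega_b(a)+\eta\,\sigma_b(a),$$

where $\eta>0$ is small.

For a working column $b=(\pi,\delta)$, let $T(b)$ be the set of letters of color $\gamma_\pi$ with $\mathrm{key}_\pi(a)=\delta$. Let $\nu_\pi\in\{1,\dots,n-1\}$ be the number of positions of $w_0$ whose color is not $\gamma_\pi$. Set $\omega_b=0$ on $T(b)$ and $\omega_b=1/\nu_\pi$ elsewhere. For the alarm and exit columns, set $\omega_b=1/n$ on all of $\Sigma$.

We specify the *scores* $\sigma_b$ through their window sums, spreading constant terms equally over the $n$ positions. Let $\mathrm{fin}(w)$ be the number of final letters in $w$, and put $q_\pi(w)=\rho_\pi^2-2\rho_\pi\rho(w)$.

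| Column $b$ | Score $\sigma_b(w)$ |
|---|---|
| working $(\pi,\delta)$ | $Kq_\pi(w)$ |
| alarm $(\pi,\pm)$ | $Kq_\pi(w)\pm h_\pi(w)+\frac12$ |
| exit | $K'\left(\frac32-\mathrm{fin}(w)\right)$ |

Here $K=1+n\max_{\pi,a}|h_\pi(a)|$, and $K'=1+2n\max|\sigma_b(a)|$, the latter maximum being over letters and non-exit columns.

Now add one common constant to all the values $\sigma_b(a)$ so that they lie in an interval $[1,Z]$. This changes no comparison between scores. Set

$$\eta=\frac{1}{4nZ\,(2|\Sigma|)^n}.$$

Then $0<\eta\,\sigma_b(w)<1/(2n)$ for every $w\in\Sigma^n$, and every loss defined so far lies strictly between 0 and 2.

Add a row $a^*$ with loss 0 in the exit column and loss 3 in the other columns. To reach dimensions $x\times y$, add rows of 3's and then columns of 4's. *B* never plays these extra columns. Take $M=-c$, whose unique best entry is $(a^*,\text{exit})$. Apart from that entry,

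$$c(a,b)<1/n\quad\text{only if $b$ is a working column and $a\in T(b)$.}\tag{1}$$

**The teammate's responses.** Call $w\in\Sigma^n$ *balanced* if it has the same color counts as $w_0$. We claim that on a balanced window:

- (a) if $\mathrm{fin}(w)\ge2$, then exit is the unique best response;
- (b) if $\mathrm{fin}(w)\le1$ and $w$ satisfies $E_\pi$, then *B* plays $(\pi,\delta)$, where $\delta$ is the key of the letters of color $\gamma_\pi$ in $w$;
- (c) in all other cases, *B* plays an alarm column.

For each mode $\pi$, the letters of color $\gamma_\pi$ in $w$ do have a common key, because either $k=1$ or there is only one such letter. The working column with that key has $\omega_b(w)=1$, and the other working columns of the mode have $\omega_b(w)>1+1/n$. The alarm and exit columns have $\omega_b(w)=1$. Therefore *B* minimizes the score among the columns with $\omega_b(w)=1$.

The choice of $K'$ proves (a), and it rules out exit when $\mathrm{fin}(w)\le1$.

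In case (b), every other mode $\pi'$ has $q_{\pi'}(w)-q_\pi(w)=(\rho_{\pi'}-\rho_\pi)^2\ge1$. By the choice of $K$, all columns of $\pi'$ score higher than $(\pi,\delta)$. The alarms of $\pi$ score higher by $\frac12$.

In case (c), every $h_\pi(w)$ is a nonzero integer. Each working column therefore scores higher than one of the alarms of its own mode. This proves the claim.

**Proof of (i).** Start from $w_0$, choosing a working column $b_0$ with $a_0\in T(b_0)$. Let *A* follow a shortest accepting run. Its windows are distinct, so there are at most $|\Sigma|^n$ of them, and they are all balanced. By (b), each joint action loses at most $\eta Z$.

At the last window, exit is the unique best response by (a). Now let *A* repeat $a^*$. Replacing a letter of $\Sigma$ by $a^*$ lowers the total of the exit column and lowers no other total. Thus *B* keeps playing exit, and there is no further loss. The cost is at most $|\Sigma|^n\eta Z=2^{-n}/(4n)$.

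**Proof of (ii).** Consider a sequence from this start with cost less than $1/(2n)$. Since the cost is finite, there is a least $\ell\ge0$ with $BR(w_\ell)=\text{exit}$. We have $\ell\ge1$ by the claim. By (1), for $1\le t\le\ell$ the column $b_t$ is working and $a_t\in T(b_t)$. In particular, $w_\ell\in\Sigma^n$.

Define $\Phi(w)=\min_bc(w,b)$. Since $b_t$ is a best response to $w_{t-1}$,

$$\Phi(w_t)\le c(w_t,b_t)=\Phi(w_{t-1})+c(a_t,b_t)-c(o_t,b_t).\tag{2}$$

Also $\Phi(w_0)\le c(w_0,\text{exit})<1+1/(2n)$ and $\Phi(w_\ell)=c(w_\ell,\text{exit})>1$. Summing (2) gives

$$\sum_{t=1}^{\ell}c(o_t,b_t)\le\Phi(w_0)-\Phi(w_\ell)+\sum_{t=1}^{\ell}c(a_t,b_t)<\frac1n.$$

By (1), the deleted letter $o_t$ also belongs to $T(b_t)$. Each step therefore preserves the color counts, and $w_0,\dots,w_\ell$ are balanced.

The claim now applies to all these windows. For $t\le\ell$, the window $w_{t-1}$ has at most one final letter and satisfies the equations of the mode of $b_t$. Since $o_t,a_t\in T(b_t)$, step $t$ is legal. Finally, *B* answers $w_\ell$ with exit, so $w_\ell$ has two final letters. The first $\ell$ steps are thus an accepting run. The loss at time $\ell$ is positive, so the length exceeds $\ell$. ∎

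#### 2.2.2. Forcing the Leader to Execute a Program

A *ring program* with parameters $N,k\ge1$ acts on $n\ge2$ cells arranged in a cycle. Each cell holds a symbol, an integer *register*, and a *dial* in $\mathbb Z_k$. A head with a finite state visits cells $1,2,\dots,n,1,2,\dots$, one per step.

The program has an initial configuration and finitely many instructions. An instruction $\tau$ specifies:

- states $\mathrm{in}(\tau)$ and $\mathrm{out}(\tau)$;
- symbols $\mathrm{read}(\tau)$ and $\mathrm{write}(\tau)$;
- increments $\Delta u(\tau)\in\mathbb Z$ and $\Delta d(\tau)\in\mathbb Z_k$; and
- a *guard* $G(\tau)\subseteq\{1-N,\dots,N-1\}\times\mathbb Z_k$.

Suppose that the current cell has register $u$ and dial $d$, and the preceding cell has register $u'$. The instruction *applies* if the state is $\mathrm{in}(\tau)$, the cell's symbol is $\mathrm{read}(\tau)$, and

$$\bigl(u+\Delta u(\tau)-u',\ d+\Delta d(\tau)\bigr)\in G(\tau).$$

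Executing it sets the state to $\mathrm{out}(\tau)$, writes $\mathrm{write}(\tau)$, and adds the two increments.

We require that exactly one instruction applies at each step of the execution. Some instructions are *final*, and in the execution a final instruction must always be followed by another. Let $H$ be the first step that executes a final instruction, with $H=\infty$ if there is none. Let $p$ be the number of ordered pairs of instructions $(\tau,\tau')$ with $\mathrm{out}(\tau)=\mathrm{in}(\tau')$.

**Lemma 2.3.** *Consider a ring program with $H>n+1$. Suppose that either*

*(A) $k=1$, $x\ge32pN$ and $y\ge19$; or*

*(B) $x\ge8pnNk$ and $y\ge2n(k+2)+1$.*

*There are an $x\times y$ matrix with a unique best entry, and a start, with these properties. If $H=\infty$, every sequence costs at least $1/(2n)$. If $H<\infty$, the optimal cost is at most $2^{-n}/(4n)$, and every optimal sequence has length greater than $H-n$.*

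*Proof.* We construct a window machine whose letters are edges between descriptions of consecutive steps. Sums over a window then telescope, exposing its two ends.

**Letters.** Color the cells with positive integers. In case (A), give cell 1 color 3, and give cells $2,\dots,n$ the alternating colors $1,2,1,\dots$. In case (B), give cell $i$ color $i$. Adjacent cells have different colors. The number $P$ of ordered color pairs that occur on consecutive cells is at most 4 in case (A), and is $n$ in case (B).

A *record* consists of an instruction, a color and a bit. We apply the notation for instructions to records as well. A letter is a tuple $(s,s',v,d)$ such that:

- $s$ and $s'$ are records whose colors form one of the $P$ pairs;
- $\mathrm{out}(s)=\mathrm{in}(s')$; and
- $(v,d)\in G(s')$.

The letter has the color of $s$. It is final if the instruction of $s'$ is final. We have

$$|\Sigma|+1\le4pP(2N-1)k+1\le8pPNk\le x.$$

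**Modes.** Write $\mathbf 1_s$ for the unit vector indexed by a record $s$. For a window $w$, let $F(w)$ be the sum of $\mathbf 1_{s'}-\mathbf 1_s$ over its letters, and let $v(w)$ be the sum of their third components.

There is a mode $(\gamma,j)$, of color $\gamma$, for each color $\gamma$ in use and each bit $j$. Its equations are

$$\begin{aligned}
&F_s(w)=0&&\text{for each record $s$ whose color is not }\gamma,\\
&\sum_{\mathrm{bit}(s)=j}F_s(w)=1,\\
&\sum_{\substack{\mathrm{bit}(s)=j\\ \mathrm{read}(s)=z}}F_s(w)+\sum_{\substack{\mathrm{bit}(s)\ne j\\ \mathrm{write}(s)=z}}F_s(w)=0&&\text{for each symbol }z,\\
&v(w)=\sum_{\mathrm{bit}(s)=j}\Delta u(s)\,F_s(w).
\end{aligned}$$

In this mode, the key of $(s,s',v,d)$ is $d-\Delta d(s')$ if $\mathrm{bit}(s)=j$, and is $d$ otherwise.

Put $\rho(w)=\sum_{\mathrm{bit}(s)=1}\mathrm{color}(s)F_s(w)$. The entries of $F(w)$ sum to zero. Hence the first two lines give $\rho(w)=\gamma$ in mode $(\gamma,1)$ and $\rho(w)=-\gamma$ in mode $(\gamma,0)$. These values are distinct, as required. There are at most six modes in case (A), and $2n$ in case (B). In both cases $y\ge r(k+2)+1$.

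Substitution into the equations gives the following fact.

$(*)$ If $F(w)=\mathbf 1_{s'}-\mathbf 1_s$, then $w$ satisfies mode $(\gamma,j)$ exactly when both records have color $\gamma$, $\mathrm{bit}(s')=j\ne\mathrm{bit}(s)$, $\mathrm{read}(s')=\mathrm{write}(s)$, and $v(w)=\Delta u(s')$.

**The execution gives legal steps.** Suppose that step $t$ executes $\tau_t$ and leaves register $u_t$ and dial $d_t$ in its cell. Let $s_t$ be the record consisting of $\tau_t$, the color of that cell, and the bit $\lfloor t/n\rfloor\bmod2$. Define

$$\lambda_t=(s_{t-1},s_t,u_t-u_{t-1},d_t)\quad(t\ge2),\qquad W_t=\lambda_{t-n+1}\cdots\lambda_t\quad(t\ge n+1).$$

Each $\lambda_t$ is a letter. The initial window of the machine is $W_{n+1}$. Its colors are those of the $n$ cells, and it has no final letter because $H>n+1$.

Telescoping gives

$$F(W_t)=\mathbf 1_{s_t}-\mathbf 1_{s_{t-n}},\qquad v(W_t)=u_t-u_{t-n}.$$

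By $(*)$, the window $W_t$ satisfies exactly one mode, namely the mode $(\gamma,j)$ given by the color and bit of $s_t$. The outgoing letter $\lambda_{t-n+1}$ and the incoming letter $\lambda_{t+1}$ both have color $\gamma$. Their keys are $d_{t-n+1}$ and $d_{t+1}-\Delta d(\tau_{t+1})$, which are equal. So the step $W_t\to W_{t+1}$ is legal. If $H<\infty$, then $W_{n+1},\dots,W_{H+1}$ is an accepting run.

**Any other legal step is a dead end.** Suppose that $W_t\to w'$ is legal and can be followed by another legal step. We show that $w'=W_{t+1}$.

Let $(s,s',v,d)$ be the appended letter, and let $(\gamma,j)$ be as above. Then

$$F(w')=(\mathbf 1_{s_t}-\mathbf 1_s)+(\mathbf 1_{s'}-\mathbf 1_{s_{t-n+1}}).$$

The records $s_t$ and $s$ have color $\gamma$, whereas $s'$ and $s_{t-n+1}$ do not. Since $n\ge2$, the oldest letter of $w'$ is $\lambda_{t-n+2}$, which has the color of $s_{t-n+1}$. A legal step from $w'$ therefore requires a mode whose color is not $\gamma$. In that mode $F(w')$ vanishes on all records of color $\gamma$, so $s=s_t$.

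We can now apply $(*)$ to $w'$. It shows that $s'$ has the same color as $s_{t-n+1}$ and the opposite bit, and that $\mathrm{read}(s')=\mathrm{write}(\tau_{t-n+1})$. Since $v(w')=u_t-u_{t-n+1}+v$, it also gives

$$v=u_{t-n+1}+\Delta u(s')-u_t.$$

Equality of keys in the step $W_t\to w'$ gives

$$d=d_{t-n+1}+\Delta d(s').$$

Finally, the definition of a letter gives $\mathrm{in}(s')=\mathrm{out}(\tau_t)$ and $(v,d)\in G(s')$. Together, these facts say that the instruction of $s'$ applies at step $t+1$. It must therefore be $\tau_{t+1}$, and the appended letter is $\lambda_{t+1}$.

**Conclusion.** By induction, the next-to-last window of an accepting run with $\ell$ steps is $W_{n+\ell}$. That window contains a final letter, so $H\le n+\ell$. Thus an accepting run exists exactly when $H<\infty$, and each has at least $H-n$ steps. Lemma 2.2 completes the proof. ∎

#### 2.2.3. A Counter That Attains the Bound

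**Lemma 2.4.** *For all $n\ge2$ and $N,k\ge1$, there is a ring program with $p=27$ and $H=nk(Nk)^{n-1}$.*

*Proof.* Cells $1,\dots,n-1$ hold the symbol *digit*, and cell $n$ holds the symbol *last*. Symbols never change. All registers and dials start at zero, and the head starts in state *carry*. In the table, $(v,d)$ is the pair tested by the guard, and every guard also requires $|v|<N$. Instructions 7–9 are final.

| | in | symbol | $\Delta u$ | $\Delta d$ | guard | out |
|---|---|---|---|---|---|---|
| 1 | rest | digit | 0 | 0 | | rest |
| 2 | carry | digit | 0 | 1 | $d\ne0$ | rest |
| 3 | carry | digit | 1 | 1 | $d=0,\ v\ge1$ | rest |
| 4 | carry | digit | $1-N$ | 1 | $d=0,\ v=0$ | carry |
| 5 | rest | last | 0 | 0 | | carry |
| 6 | carry | last | 0 | 1 | $d\ne0$ | carry |
| 7 | carry | last | 0 | 1 | $d=0$ | halt |
| 8 | halt | digit | 0 | 0 | | halt |
| 9 | halt | last | 0 | 0 | | halt |

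Counting pairs through each of the three states gives $p=3\cdot2+3\cdot5+3\cdot2=27$.

We maintain three invariants:

- every register lies in $\{0,\dots,N-1\}$;
- the register of cell $n$ is zero; and
- whenever the head enters a digit cell in state *carry*, the preceding register is zero.

In the third situation, $v$ is the proposed new value of the current register. If the dial does not wrap to zero, only instruction 2 applies. If it does, only instruction 3 applies when the old register is below $N-1$, and only instruction 4 applies when it equals $N-1$. Instruction 4 leaves the register at zero before passing on the carry. In every other situation, the state, symbol and dial select exactly one instruction, and $|v|<N$ holds by the first invariant. So exactly one instruction always applies, and the invariants persist.

For $i<n$, read cell $i$ as the base-$Nk$ digit $k\cdot\text{register}+\text{dial}$, taking dials in $\{0,\dots,k-1\}$. Cell 1 is least significant. Read the dial of cell $n$ as a leading digit in base $k$. Each lap of the head adds one to this number. Instruction 7 is executed when the number overflows, at the end of lap $k(Nk)^{n-1}$. ∎

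*Proof of the lower bound in Theorem 2.1.* Put $R=k(Nk)^{n-1}$. If $R\ge2$, the counter has $H=nR>n+1$. Whenever the size conditions of Lemma 2.3 also hold, we obtain

$$\Lambda(x,y,n)\ge nR-n+1\ge R.$$

We prove the second bound first. For $x<2000$ it follows from $\Lambda\ge1$. Otherwise take $k=1$ and $N=\lfloor x/864\rfloor\ge2$. Since $32p=864$, case (A) applies, and

$$\Lambda\ge N^{n-1}\ge(x/1728)^{n-1}.$$

For the first bound, put $\mu=\min(x,y)$. If $\mu<2000n$, it follows from the second bound. Otherwise take

$$k=\left\lfloor\frac{\mu}{216n}\right\rfloor\ge9,\qquad N=\left\lfloor\frac{x}{216nk}\right\rfloor\ge1.$$

Then $8pnNk=216nNk\le x$ and $2n(k+2)+1\le216nk\le y$, so case (B) applies. Rounding down a number that is at least 1 loses at most a factor of 2. Hence $k\ge\mu/(432n)$ and $Nk\ge x/(432n)$, and

$$\Lambda\ge k(Nk)^{n-1}\ge\frac{\mu\,x^{n-1}}{(432n)^n}.\qquad∎$$

### 2.3. The Complexity of Finding the Optimal Cost

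Replacing the counter by a general computation settles the complexity of the problem. An instance consists of a rational matrix written in binary, a start whose $n$ letters are listed, and a rational threshold $\theta$.

**Theorem 2.5.** *Deciding whether the optimal cost is at most $\theta$ is PSPACE-complete. There is a constant $x_0$ such that this remains true for $x_0\times19$ matrices with a unique best entry. For these matrices, approximating the optimal cost within a factor $2^n$ is also PSPACE-hard.*

The proof is in Appendix A.

### 2.4. Teammate Randomness

Stone et al. also let *B* play a uniformly random column with probability $\epsilon$. They then measure costs and lengths using the expected payoffs

$$EV(a,b)=(1-\epsilon)M[a,b]+\epsilon\,\overline M(a),$$

where $\overline M(a)$ is the mean of row $a$.

**Corollary 2.6.** *Theorem 2.1 holds for every $0\le\epsilon<1$. Theorem 2.5 holds for every fixed rational $\epsilon$ in this range, with "best entry" referring to $EV$.*

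*Proof.* The matrix $EV$ is a positive multiple of $M$ plus a constant in each row. The two matrices therefore have the same best responses. Since *B*'s random choices do not affect the window, the randomized problem on $M$ is the deterministic problem on $EV$. Every matrix $M'$ arises as $EV$ for some $M$: take $M[a,b]=\bigl(M'[a,b]-\epsilon\,\overline{M'}(a)\bigr)/(1-\epsilon)$. ∎

### 2.5. Random Matrices

The experiments in [1] found only short optimal sequences. Our matrices have many entries that are very close to the best one, and some such closeness is necessary.

**Proposition 2.7.** *Suppose that a nonconstant matrix $M$ has a unique best entry. Let $\kappa$ be the ratio of its largest loss to its smallest positive loss. Then $\overline L(M)\le n^2\kappa+1$.*

*Proof.* Let $a^*$ be the row of the best entry. Once the window is filled with $a^*$, repeating it incurs no loss. *A* can reach this window in $n$ steps, so an optimal sequence has at most $n\kappa$ steps of positive loss after time 0. Any $n$ consecutive steps of zero loss also fill the window with $a^*$. Thus each step of positive loss comes at most $n$ steps after the previous one, or after time 0. The last occurs by time $n^2\kappa$. ∎

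In the experiments of [1], one entry is 100 and the others are uniform on $[0,100]$. For $0<\alpha<1$, a union bound gives $\kappa\le xy/\alpha$ with probability at least $1-\alpha$. With that probability, $\overline L(M)\le n^2xy/\alpha+1$.

### 2.6. Summary of Bounds

The table compares the results for $n\ge2$ and $y\ge19$.

| | Stone et al. [1] | This article |
|---|---|---|
| Maximum length, fixed $n$ | $\Omega(\min(x,y))$ and $O(\min(x,y)x^{n-1})$ | $\Theta(\min(x,y)x^{n-1})$ |
| Base of exponential growth in $n$ | between 1 and $x$ | between $x/2000$ and $x$ |
| Optimal cost | NP-hard, with growing matrix dimensions | PSPACE-complete, with fixed matrix dimensions |

## 3. Related Work

### 3.1. Leading Ad Hoc Teammates

The model is due to Stone, Kaminka and Rosenschein [2]. They conjectured the length bound $(\min(x,y)-1)n+1$. The later article [1] reports a counterexample by Leonid Trainer and proposes $(y-1)n+1$ instead. Its NP-hardness proof uses "trap" and "done" actions, which play roles like those of our alarm and exit columns.

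Other research changes the setting. Agmon and Stone [3] consider several teammates. Agmon, Barrett and Stone [4] allow uncertainty about the teammate's behavior, and Chakraborty and Stone [5] learn to cooperate with a Markovian teammate.

### 3.2. Planning Against Learners

Assos, Dagan and Daskalakis [6] prove NP-hardness of optimizing against a best-response learner with unbounded memory in general-sum games. Ahmadi, Blum, Chakarov and Dutz [7] strengthen this to hardness of approximation in zero-sum games, and give dynamic programs for learners with bounded memory.

Proposition 5 of [7] forces long plans against an unbounded-memory learner in a general-sum game. It uses pairs of columns with opposite scores to test equations in the action counts. Our alarm columns use the same device. In our setting one matrix must determine both the learner's responses and the leader's costs, and the counts cover only $n$ actions.

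Inequality (2) is a sliding-window version of the potential argument familiar from fictitious play with identical interests [8]. Panageas et al. [9] prove exponential lower bounds for fictitious play in such games. There both agents follow the learning rule, whereas our leader may take any shortcut that lowers its cost.

The scores $q_\pi$ use the standard linear formulation of a nearest-point comparison. The encoding of a Turing machine by a local recurrence in Appendix A is also standard; Parfenov and Vyalyi [10] study the complexity of evaluating such recurrences. A recurrence has direct access to particular earlier positions, and Lemma 2.3 obtains this access from unordered counts.

## 4. Summary and Discussion

For every fixed memory size $n\ge2$, and for teammates with at least 19 actions, we have determined the worst-case length of an optimal leading sequence up to a constant factor. It has the same order as the number of states of the interaction. When memory grows, the planning problem is PSPACE-complete even if both action sets have fixed size.

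Several questions remain. We have not optimized the constants, and the exact base of the exponential growth is undetermined. Theorem 2.1 does not cover $2\le y\le18$. Our constructions also use specially chosen starting histories, and we do not know whether the same bounds hold when the initial window repeats a single action.

## Appendix A. Proof of Theorem 2.5

**Membership.** The upper bound in Theorem 2.1 was proved without any restriction on the dimensions. So some optimal sequence has length at most $x^n$.

A nondeterministic algorithm guesses *A*'s actions for $2x^n$ steps, storing only the window, the time and the accumulated cost. It accepts if the cost is at most $\theta$ and the last $x^n$ steps have zero loss. Those last steps contain a repeated window, so they yield a cycle that can be followed forever at no cost. The algorithm therefore has an accepting computation exactly when the optimal cost is at most $\theta$. It uses polynomial space, and NPSPACE $=$ PSPACE by Savitch's theorem [11].

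**Hardness.** Fix a PSPACE-complete language decided by a deterministic one-tape Turing machine that never leaves the cells of its input. Such a language is obtained by padding any PSPACE-complete language. Assume that the initial state is not accepting and that halting configurations repeat forever.

For an input of length $n\ge2$, write the successive configurations as words $C_0,C_1,\dots$ of length $n$ over a fixed alphabet, with the state attached to the scanned symbol. Set

$$z_1z_2z_3\cdots=\#C_0\#C_1\#C_2\cdots,\qquad z_0=\#.$$

Each symbol of a configuration is determined by three adjacent symbols of the previous one, counting the separators. Hence there is a fixed function $\varphi$, with $\varphi(\cdot,\#,\cdot)=\#$, such that

$$z_{t+n+1}=\varphi(z_{t-1},z_t,z_{t+1})\qquad(t\ge1).$$

Define a ring program with $N=k=1$. All registers, dials and increments are zero, and every guard is $\{(0,0)\}$. The cells initially hold $C_0$, and the head starts in state $(\#,\#)$.

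In state $(z,z')$, on reading $z''$, the head writes $\varphi(z,z',z'')$ and enters state $(z',z'')$. The one exception is when $z''$ carries the accepting state. The head then executes a final instruction and enters a halting state. It stays in that state, executing a final instruction on every symbol.

By induction, until the head halts, step $t$ begins in state $(z_{t-1},z_t)$ and reads $z_{t+1}$. If that step is not final, it writes $z_{t+n+1}$, which is read $n$ steps later. Thus $H<\infty$ exactly when the input is accepted. The first $n+1$ steps read $C_0\#$, so $H>n+1$.

The instruction set does not depend on the input. Case (A) of Lemma 2.3 therefore gives an $x_0\times19$ matrix, where $x_0=32p$ is a constant.

This matrix and its start can be computed in polynomial time. The alphabet and the systems of equations have bounded size. The numbers $Q$, $K$, $K'$ and $Z$ in Lemma 2.2 can be taken polynomially bounded in $n$, and $\eta$ has $O(n)$ bits. The initial window is found by running the program for $n+1$ steps.

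The optimal cost is at most $2^{-n}/(4n)$ if the input is accepted, and at least $1/(2n)$ otherwise. Taking $\theta=1/(4n)$ proves hardness of the decision problem. An estimate between the optimum and $2^n$ times the optimum also distinguishes the two cases, which proves hardness of approximation. ∎
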